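# Alternating the Concave and Convex Fragments of Łukasiewicz Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concave fragment of Łukasiewicz logic is generated by the connectives $\wedge,\oplus$, and the convex fragment by $\vee,\otimes$. In this paper we ask how many alternating layers of the two fragments are needed to express an arbitrary formula, without auxiliary variables and with no limit on the length of the result. For formulas with $L$ occurrences of variables, the worst case is
$$\log_\lambda\ln L+O(1),\qquad \lambda=\sqrt[3]{2+\sqrt3}=1.5511\ldots,$$
where the additive constant does not depend on the number of variables. The same expression gives the number of layers needed for all formulas of the $(L+1)$-valued logic. The lower bound for the infinite-valued logic already holds for hard constraints of the form $x\ge\rho$. For each such constraint, with rational $0<\rho<1$, we also compute the exact number of layers.

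**Keywords:** Łukasiewicz logic, Convex fragment, McNaughton functions, Alternation hierarchy, Continued fractions

## 1 Introduction

When logical knowledge enters a learning problem, the connectives in which it is written determine the shape of the objective function. Giannini, Diligenti, Gori and Maggini [5, 6] proved that the formulas built from literals by $\wedge$ and $\oplus$ represent exactly the concave McNaughton functions, and that $\vee$ and $\otimes$ give exactly the convex ones. The first fragment leads to quadratic programming. Every formula is obtained by applying the two families of connectives in turn, so it is natural to ask how many turns are really necessary. In Boolean logic one is enough, by the conjunctive normal form. In Łukasiewicz logic $\oplus$ and $\otimes$ do not distribute over each other, and that argument is not available.

In the literature, normal forms mostly come from proofs of McNaughton's theorem [9, 10]. They rely on a recursion of Rose and Rosser [11], which spends up to two alternations for each unit in the coefficients of a linear piece. Aguzzoli [1] and Zhang and Bölcskei [14] give constructions of shorter formulas. A second line of work concerns the *substructural hierarchy* of Ciabattoni, Galatos and Terui [3], which divides the connectives into the same two families for proof-theoretic reasons. Jeřábek [7] showed that its third level axiomatizes every axiomatic extension of the commutative full Lambek calculus. His reduction introduces new variables and does not preserve the function represented by a formula. We know of no earlier lower bound on the alternations needed to represent a McNaughton function.

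In this paper we determine the worst-case number of alternations up to an additive constant. It is unbounded, but it grows only as the double logarithm of the length of the formula. The reason is that, near a given point, successive layers carry out an accelerated Euclidean algorithm. The slowest inputs of the usual algorithm give the golden ratio. Those of the accelerated one follow a pattern of period three, which gives the base $\sqrt[3]{2+\sqrt3}$.

The rest of the paper has the following structure. Section 2 defines the hierarchy, states the main theorem and reduces it to a local problem. Section 3 solves the local problem in one variable, and Section 4 passes to several variables and completes the proof. Section 5 gives the exact result for threshold constraints, together with a small example.

## 2 The Concave–Convex Hierarchy

The connectives of Łukasiewicz logic [4] are interpreted on $[0,1]$ by
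$$\neg x=1-x,\qquad x\wedge y=\min\{x,y\},\qquad x\vee y=\max\{x,y\},$$
$$x\oplus y=\min\{1,x+y\},\qquad x\otimes y=\max\{0,x+y-1\}.$$
We push negations down to the variables by the De Morgan laws, and read $\varphi\to\psi$ as $\neg\varphi\oplus\psi$. A formula $\varphi$ represents a function $f_\varphi:[0,1]^n\to[0,1]$. Its *models* are the points where $f_\varphi=1$.

A *form* is an element $g=a_0+a_1x_1+\dots+a_nx_n$ of the group $\Lambda$ of affine functions with integer coefficients. We put $\|g\|=|a_1|+\dots+|a_n|$. By McNaughton's theorem [9], the functions $f_\varphi$ are exactly the continuous functions $[0,1]^n\to[0,1]$ made of finitely many linear pieces that are forms. We write $\|f\|$ for the largest norm of a form that agrees with $f$ on a nonempty open set. An induction shows that $\|f_\varphi\|$ is at most the number of occurrences of variables in $\varphi$ (compare [2]).

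**Definition 1.** *Let $\mathcal N_0=\mathcal P_0$ consist of the literals and the constants $0,1$. Let $\mathcal N_{k+1}$ be the closure of $\mathcal N_k\cup\mathcal P_k$ under $\wedge,\oplus$, and $\mathcal P_{k+1}$ its closure under $\vee,\otimes$. The* level *of $\varphi$ is the least $k$ with $\varphi\in\mathcal N_k\cup\mathcal P_k$. The* depth *of a McNaughton function is the least level of a formula representing it.*

Thus $\mathcal N_1$ and $\mathcal P_1$ are the concave and convex fragments of [5]. Negation exchanges $\mathcal N_k$ and $\mathcal P_k$, and $\mathcal N_{k+1}$ is already generated by $\mathcal P_k$. Throughout the paper we set
$$\lambda=\sqrt[3]{2+\sqrt3},\qquad \tau(L)=\log_\lambda\ln L .$$

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every integer $L\ge3$.*

1. *Every McNaughton function $f$ with $\|f\|\le L$, in any number of variables, has depth at most $\tau(L)+C$.*
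2. *There is a one-variable formula with at most $L$ occurrences of its variable, whose models form an interval $[\rho,1]$, such that every formula with the same models has level at least $\tau(L)-C$.*
3. *In the logic with truth values $\{0,\frac1L,\dots,1\}$, every formula is equivalent to one of level at most $\tau(L)+C$, and some one-variable formula is equivalent to none of level less than $\tau(L)-C$.*

### 2.1 Local Values of Formulas

We study a formula through the linear piece that it selects at a point. Since several pieces may meet there, we also record the direction from which the point is approached.

**Definition 2.** *A* position *is a translation-invariant total order $\prec$ on $\Lambda$ with $0\prec x_i\prec1$ for all $i$. Its* base point *$t\in[0,1]^n$ is given by $t_i=\sup\{a/b: b\ge1,\ a\prec bx_i\}$.*

Approximating each $t_i$ by rationals shows that $g(t)>0$ implies $g\succ0$. A point $t\in(0,1)^n$ is *generic* if $1,t_1,\dots,t_n$ are linearly independent over $\mathbb Q$. It then defines a position, in which forms are ordered by their values at $t$. We give the set of positions the usual topology for spaces of orders [13], generated by the conditions $g\succ0$.

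**Lemma 1.** *The space of positions is compact. Finitely many strict inequalities that hold at a position also hold at some generic point. Every point of $[0,1]^n$ is the base point of a position.*

*Proof.* The positions form a closed subset of $\{+,-\}^{\Lambda\setminus\{0\}}$, which gives compactness.

Let $g_1,\dots,g_m\succ0$, and include all $x_i$ and $1-x_i$ in the list. If no real point made these forms positive, the transposition theorem for strict inequalities [12] would give a nontrivial combination of them, with nonnegative integer coefficients, equal to a constant $\le0$. This contradicts the order. So the solution set is nonempty and open, and it contains a generic point.

For the last claim, order the forms lexicographically by $(g(t),\epsilon_1a_1,\dots,\epsilon_na_n)$, where $\epsilon_i=-1$ if $t_i=1$ and $\epsilon_i=1$ otherwise. ∎

We can evaluate a formula at a position, taking minima and maxima with respect to $\prec$. The result is a form $\varphi[\prec]$ with $0\preceq\varphi[\prec]\preceq1$, whose value at the base point $t$ is $f_\varphi(t)$. The evaluation uses finitely many comparisons. By Lemma 1, $\varphi[\prec]$ is therefore a linear piece of $f_\varphi$, and equivalent formulas give the same form. So we may write $f[\prec]$, and $\|f[\prec]\|\le\|f\|$.

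For a fixed position, let $A_k$ and $B_k$ be the sets of values of the formulas in $\mathcal N_k$ and $\mathcal P_k$ respectively. Then $B_k=1-A_k$ and $A_k\cup B_k\subseteq A_{k+1}\cap B_{k+1}$. The connective $\wedge$ selects one of its arguments, while $\oplus$ returns their sum or $1$. Hence
$$A_{k+1}=\{g\preceq1:\ g\text{ is a finite sum of members of }B_k\}.\tag{1}$$

### 2.2 From Local to Global Representations

The next result patches local representations together, in the manner of the classical proofs of McNaughton's theorem. The point for us is that patching costs only two layers.

**Proposition 1.** *Let $f$ be a McNaughton function such that $f[\prec]\in A_k\cup B_k$ at every position. Then $f$ has depth at most $k+2$.*

*Proof.* For each formula $u$, the condition $u[\prec]=f[\prec]$ is open. By compactness, there is a finite set $\Phi$ of formulas of level at most $k$ such that at each position some member of $\Phi$ has value $f[\prec]$. We may assume that $\Phi$ is closed under subformulas and negation. At each generic point $f$ agrees with some $f_u$, $u\in\Phi$. By continuity this is true at every point.

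Fix a generic point $t$. For $u\in\Phi$, let $\hat u$ be the form selected by $u$ at $t$. Let $E$ be the set of pairs $(u,v)\in\Phi^2$ with $f_u(t)\le f_v(t)$, and put
$$Z=\{s:f_u(s)\le f_v(s)\text{ for all }(u,v)\in E\},$$
$$Z'=\{s:\hat u(s)\le\hat v(s)\text{ for all }(u,v)\in E\},$$
where $s$ ranges over the cube. The branch taken by a connective with arguments $u,v$ is decided by comparing $u$ with $v$ or with $\neg v$. So induction on $u$ gives $f_u(s)=\hat u(s)$ for $s$ in either set. Hence $Z=Z'$ is a convex polytope, and $t$ lies in its interior.

Two distinct forms $\hat u,\hat v$ satisfy a fixed weak inequality on $Z$, so they never agree in its interior. Since the interior is connected, there is a single $\varphi_Z\in\Phi$ with $f=f_{\varphi_Z}$ on $Z$.

The formula $\chi_Z=\bigotimes_{(u,v)\in E}(u\to v)$ belongs to $\mathcal P_{k+2}$, and its set of models is $Z$. For a sufficiently large integer $m$ we have
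$$f_{\varphi_Z}-f\le m(1-f_{\chi_Z})\quad\text{on }[0,1]^n.$$
Indeed, it suffices to check this at the vertices of a triangulation on whose simplices the three functions are affine. Let $\psi_Z$ be the strong conjunction of $\varphi_Z$ with $m$ copies of $\chi_Z$. Then $f_{\psi_Z}\le f$ everywhere, with equality on $Z$.

There are finitely many sets $Z$. They are closed and cover the generic points, so they cover the cube. Hence $\bigvee_Z\psi_Z\in\mathcal P_{k+2}$ represents $f$. ∎

## 3 Formulas in One Variable

In this section $n=1$, and we fix a position with base point $t\in(0,1)$. We identify $\Lambda$ with the lattice $\mathbb Z^2$, and write $g'$ for the slope of $g$.

**Lemma 2.**

1. *A form in the cone spanned by two forms $u,v$ is a sum of forms lying in the triangle with vertices $0,u,v$.*
2. *Every form in the convex hull of $B_k$ belongs to $B_k$.*
3. *$B_{k+1}=\{g\in\Lambda: g\succeq0\text{ and }1-g\in\operatorname{cone}(B_k)\}$.*

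*Proof.* 1. The degenerate case is clear. Otherwise, list the primitive lattice vectors of the triangle in angular order. Two consecutive ones span, together with $0$, a triangle containing no other lattice point. So they form a basis of $\mathbb Z^2$. The cones of these pairs cover the given cone.

2 and 3. Point 2 holds for $B_0=\{0,1,x,1-x\}$. Suppose it holds for $B_k$. A form in $\operatorname{cone}(B_k)$ lies in the cone of two members of $B_k$. By point 1 it is a sum of members of $B_k$, so (1) gives point 3. Both conditions in point 3 are preserved by rational convex combinations, which gives point 2 for $B_{k+1}$. ∎

The *steepness* of a nonconstant form $g\succ0$ is $|g'|/g(t)\in(0,\infty]$, the reciprocal of the distance from $t$ to its root. Let $D_k$ be the supremum of the steepness over the forms in $B_k$ whose slope has sign $(-1)^k$.

**Lemma 3.** *Let $g$ be a form whose slope has sign $(-1)^{k+1}$.*

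1. *If $g\in B_{k+1}$, then $|g'|\le D_k$.*
2. *If $0<g(t)\le\frac12$ and $2|g'|<D_k$, then $g\in B_{k+1}$.*

*Proof.* 1. Write $1-g=\sum u_i$ with $u_i\in B_k$. Then $|g'|$ is at most the sum of the $|u_i'|$ over the terms with slope of sign $(-1)^k$. If $D_k$ is finite, this is at most $D_k\sum u_i(t)\le D_k$.

2. Choose $u\in B_k$ with slope of sign $(-1)^k$ and steepness greater than $2|g'|$. The function $1-g-|g'/u'|\,u$ is constant, and it is positive at $t$. Since $1\in B_k$, we get $1-g\in\operatorname{cone}(B_k)$, and Lemma 2 applies. ∎

We recall some standard facts on continued fractions [8]. Let $t=[0;c_1,c_2,\dots]$ have length $J\le\infty$, with $c_J\ge2$ if $J$ is finite, and let $p_j/q_j$ be its convergents. The forms $\theta_j=(-1)^j(q_jx-p_j)$ satisfy
$$\theta_{-1}=1,\qquad\theta_0=x,\qquad\theta_{j+1}=\theta_{j-1}-c_{j+1}\theta_j,$$
and $q_{j+1}=c_{j+1}q_j+q_{j-1}$, with $q_{-1}=0$ and $q_0=1$. For $0\le j<J$,
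$$\frac1{2q_{j+1}}<\theta_j(t)\le\frac1{q_{j+1}}.\tag{2}$$
If $J$ is finite, then $\theta_{J-1}(t)=1/q_J$.

By (2), the steepness of $\theta_j$ lies in $[q_jq_{j+1},2q_jq_{j+1})$. Moreover, the identity $1-\theta_{j+1}=(1-\theta_{j-1})+c_{j+1}\theta_j$ and (1) give, by induction,
$$\theta_j\in B_j\qquad(0\le j<J).\tag{3}$$
This is the ordinary Euclidean algorithm, with one division for each layer. We now show that the layers can go exponentially faster.

### 3.1 The Fast Euclidean Algorithm

The constant $\lambda$ comes from the following estimate.

**Lemma 4.** *Let $(y_k,z_k)$, $0\le k\le m$, be real pairs with $y_0,z_0\ge1$ and*
$$y_{k+1}\ge y_k,\qquad z_{k+1}\ge y_k+z_k\qquad(0\le k<m).$$
*Call step $k$* long *if also $y_{k+1}\ge z_k$. If at least one of any two consecutive steps is long, then $z_m\ge c\lambda^m$ for an absolute constant $c>0$.*

*Proof.* Put $X(y,z)=(z,y+z)$ and $Y(y,z)=(y,y+z)$. Both maps are monotone for the componentwise order. They preserve the region $0\le y\le z$, and on this region they do not decrease any vector.

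Write $X$ for each long step and $Y$ for each other step, in order of time. Then $(y_m,z_m)$ dominates the image of $v_0=(\frac23,1)$ under the resulting word, and deleting letters can only decrease this image. The word has no two consecutive letters $Y$. After deleting a final $Y$, if there is one, it splits into blocks $X$ and $G$, where $G$ is $Y$ followed by $X$:
$$G(y,z)=(y+z,\,2y+z).$$
On our region $X(X(y,z))=(y+z,y+2z)\ge G(y,z)$. So we may replace two adjacent blocks $X$ by $G$ until no such pair remains. After deleting an initial block $X$, if there is one, we have a word of at least $m-2$ letters made of blocks $G$ and $H$, where $H$ is $G$ followed by $X$:
$$H(y,z)=(2y+z,\,3y+2z).$$

The blocks $G$ and $H$ send the ratio $r=z/y$ to $\frac{2+r}{1+r}$ and $\frac{3+2r}{2+r}$ respectively. Both maps preserve $[\frac{15}{11},\frac74]$, which contains the ratio of $v_0$. Let $\Psi(y,z)=\sqrt3\,y+z$. Then $\Psi(Hv)=(2+\sqrt3)\Psi(v)=\lambda^3\Psi(v)$. For $r\ge\frac{15}{11}$ we also have
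$$\frac{\Psi(Gv)}{\Psi(v)}=1+\sqrt3-\frac1{\sqrt3+r}>2.408>\lambda^2 .$$
So the final vector $(y,z)$ satisfies $(1+\sqrt3)z\ge\Psi(y,z)\ge\lambda^{m-2}\Psi(v_0)$. ∎

**Proposition 2.** *There is an absolute constant $C_0$, a positive integer, with the following property. If $L\ge3$, $0\le i<J$ and $q_i\le L$, then $\theta_i\in B_K$ for $K=\lceil\tau(L)\rceil+C_0$.*

*Proof.* By (3) we may assume $i\ge7$. Put $R_k=D_k/5$. Since $q_6\ge13$ and $q_7\ge21$, (3) gives $R_6\ge q_6q_7/5\ge q_7\ge21$.

Let $k_1$ be the least $k\ge6$ with $2R_k\ge q_i$, or $\infty$ if there is none. For $6\le k<k_1$, define $j=j_k<i$ by $q_j\le R_k<q_{j+1}$, and put $Q_k=q_j$. We claim that
$$R_{k+1}\ge Q_kR_k/5.\tag{4}$$
We argue by induction, so we may assume $R_k\ge R_6$, and hence $Q_k\ge21$.

*Case 1: $j\equiv k+1\pmod 2$.* Lemma 3 gives $\theta_j\in B_{k+1}$. Hence $R_{k+1}\ge q_jq_{j+1}/5$. This proves (4), and also $R_{k+1}\ge q_{j+1}$.

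*Case 2: $j\equiv k\pmod 2$.* Take the least integer $a$ with $q_{j-1}+aq_j\ge R_k$, so that $1\le a\le c_{j+1}$. The form $g=\theta_{j-1}-a\theta_j$ has slope of sign $(-1)^{k+1}$, and $R_k\le|g'|<2R_k$. Since $j+1\le i<J$, we also have
$$0<\theta_{j+1}(t)\le g(t)\le\theta_{j-1}(t)\le1/q_j .$$
By Lemma 3, $g\in B_{k+1}$. Hence $D_{k+1}\ge q_jR_k$, which is (4).

In particular $k_1$ is finite. For $6\le k<k_1$ put $y_k=\ln(Q_k/5)$ and $z_k=\ln(R_k/5)$. These pairs satisfy the inequalities of Lemma 4. If $j_{k+1}>j_k$, then $Q_{k+1}>R_k$ and step $k$ is long. This always happens in Case 1. If instead $j_{k+1}=j_k$, then step $k$ was in Case 2, and the following step is in Case 1. So Lemma 4 applies. When $k_1>6$ it gives $c\lambda^{k_1-7}\le z_{k_1-1}\le\ln L$. In all cases $k_1\le\tau(L)+O(1)$.

Finally, $D_{k_1}>2q_i$. If $i\equiv k_1+1\pmod 2$, Lemma 3 gives $\theta_i\in B_{k_1+1}$. Otherwise it gives $\theta_{i-1}\in B_{k_1+1}$. Then $D_{k_1+1}\ge q_{i-1}q_i>2q_i$, and a second application gives $\theta_i\in B_{k_1+2}$. ∎

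### 3.2 The Slowest Inputs

The proof of Lemma 4 suggests repeating the block $H$. We therefore define partial quotients, together with their denominators $q_j$, by $c_1=1$ and
$$c_{3l+2}=1,\qquad c_{3l+3}=4q_{3l}q_{3l+1},\qquad c_{3l+4}=2q_{3l+2}\qquad(l\ge0).\tag{5}$$
The sequence begins $1,1,4,4,1,1368,94$.

Put $M_i=q_{3i+4}$ and $\rho_i=p_{3i+4}/M_i$. Let $I_i$ be the set of numbers whose expansion begins with $c_1,\dots,c_{3i+4}$. It is an interval that contains $\rho_i$, and its length is at least $1/(2M_i^2)$.

**Proposition 3.** *At every position with base point in $I_i$, all forms in $A_{3i+2}\cup B_{3i+2}$ have slope of absolute value less than $M_i$. Moreover, $\ln M_i\le C_1\lambda^{3i}$ for an absolute constant $C_1$.*

*Proof.* Let $0\le j<J$. Let $g\succ0$ be a form with root $\gamma$ and $1\le b=|g'|<q_{j+1}$. Either $\gamma=p_j/q_j$, or
$$|\gamma-p_j/q_j|\ge\frac1{bq_j}>\frac1{q_jq_{j+1}}\ge|t-p_j/q_j|.$$
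This yields two bounds.

(a) If $g'$ has sign $(-1)^j$, then $\gamma$ lies on the same side of $t$ as $p_j/q_j$, and it cannot be closer to $t$. So the steepness of $g$ is at most $2q_jq_{j+1}$.

(b) If $g'$ has the opposite sign and $b\le q_{j+1}/2$, then $|t-\gamma|\ge\frac1{bq_j}-\frac1{q_jq_{j+1}}\ge\frac1{2bq_j}$. So the steepness of $g$ is at most $2bq_j$.

We show by induction on $l\le i$ that
$$D_{3l}\le2q_{3l}q_{3l+1},\qquad D_{3l+1}<q_{3l+3},\qquad D_{3l+2}<q_{3l+4}.$$
At the start, $t>\frac12$ gives $D_0=1/t<2=2q_0q_1$. Assume the first inequality for $l$. By Lemma 3, $D_k$ bounds the slopes of the forms that enter the definition of $D_{k+1}$. By (5) we have $D_{3l}\le q_{3l+3}/2$, so (b) with $j=3l+2$ gives
$$D_{3l+1}\le4q_{3l}q_{3l+1}q_{3l+2}<q_{3l+3}.$$
Next, (a) with $j=3l+2$ gives $D_{3l+2}\le2q_{3l+2}q_{3l+3}<q_{3l+4}$. Then (a) with $j=3l+3$ gives the first inequality for $l+1$.

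Since $B_{3i+2}\subseteq B_{3i+3}$, Lemma 3 bounds the slopes of both signs in $B_{3i+2}$ by $\max\{D_{3i+1},D_{3i+2}\}<M_i$. The same bound holds for $A_{3i+2}=1-B_{3i+2}$.

For the growth estimate, (5) gives
$$q_{3l+2}\le2q_{3l+1},\qquad q_{3l+3}\le10\,q_{3l}q_{3l+1}^2,\qquad q_{3l+4}\le60\,q_{3l}q_{3l+1}^3 .$$
So the numbers $y_l=\ln q_{3l}$ and $z_l=\ln(8q_{3l+1})$ satisfy $y_{l+1}\le y_l+2z_l$ and $z_{l+1}\le y_l+3z_l$. The matrix of this recurrence has eigenvalues $2\pm\sqrt3$, and $2+\sqrt3=\lambda^3$. ∎

## 4 Formulas in Several Variables

We now show that further variables cost only a bounded number of layers. The idea is to obtain one small positive form from Proposition 2, and then to use it as a unit of measurement for all the variables at once.

Fix a position in $n$ variables, with base point $t$. For a form $g$, let $\langle g\rangle$ be the unique member of $g+\mathbb Z$ with $0\preceq\langle g\rangle\prec1$. Put
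$$S_k=\{g\in\Lambda:\langle g\rangle\in A_k\cup B_k\}.$$
These sets increase with $k$ and are invariant under adding integers. A form with $0\preceq g\preceq1$ belongs to $S_k$ exactly when it belongs to $A_k\cup B_k$.

**Lemma 5.** *We have $-S_k=S_k$ and $S_k+S_k\subseteq S_{k+1}$. If $g_1,\dots,g_m\in S_k$ and $\sum|g_i(t)|<1$, then $\sum g_i\in S_{k+2}$.*

*Proof.* The form $\langle-g\rangle$ is $1-\langle g\rangle$ or $0$. The form $\langle g+h\rangle$ is $\langle g\rangle\oplus\langle h\rangle$ if $\langle g\rangle+\langle h\rangle\prec1$, and $\langle g\rangle\otimes\langle h\rangle$ otherwise. This proves the first two claims.

For the last one, each $g_i\succeq0$ equals $\langle g_i\rangle$, and the sum of these terms is $\prec1$. So this sum is computed by a single layer of $\oplus$, and it lies in $S_{k+1}$. By symmetry the same holds for the sum of the negative terms. It remains to add the two sums. ∎

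**Lemma 6.** *Let $w,g_1,\dots,g_m\in S_k$, with $\omega=w(t)\in(0,1]$ and $g_i(t)\in[0,1]$. Suppose that $1$ and all $g_i(t)$ are within $\delta$ of integer multiples of $\omega$, where $2m\delta<1$. Then $\sum g_i\in S_{k+7}$. In particular, the conclusion holds whenever $m\omega<1$.*

*Proof.* Let $N$ and $j_i$ be the integers nearest to $1/\omega$ and $g_i(t)/\omega$, with ties rounded up. Then $N\ge1$, $0\le j_i\le N$ and $(N-1)\omega<1$. For $1\le r\le N$, Lemma 5 gives $(r-1)w\in S_{k+2}$, and hence $rw\in S_{k+3}$.

The forms $e_0=1-Nw$ and $e_i=g_i-j_iw$ therefore lie in $S_{k+4}$, and they have absolute value at most $\delta$ at $t$. Write $\sum j_i=sN+r$, with $0\le r<N$ and $0\le s\le m$. Then
$$\sum_{i=1}^m g_i=s+rw+\Big(\sum_{i=1}^m e_i-se_0\Big).$$
The expression in parentheses is a sum of at most $2m$ of the forms $\pm e_i$, so it lies in $S_{k+6}$. Adding $rw$ gives the result. For the last assertion, take $\delta=\omega/2$. ∎

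**Proposition 4.** *Let $L\ge3$, and let $K$ be as in Proposition 2. Every form $g$ with $\|g\|\le L$ belongs to $S_{K+16}$. If all coordinates of $t$ are rationals with denominators at most $L$, then every form belongs to $S_{K+16}$.*

*Proof.* Modulo integers, a form $g$ is a sum of $\|g\|$ literals. We apply Proposition 2 to the restrictions of the position to single variables.

Suppose first that some $t_i$ is not a rational with denominator at most $L$. In its expansion take $j$ with $q_j\le L<q_{j+1}$. Then $w=\theta_j(x_i)$ lies in $S_K$, and $0<w(t)<1/L$. Lemma 6 puts every sum of at most $L$ literals in $S_{K+7}$.

Suppose now that all coordinates are rationals with denominators at most $L$. Let $d_1<\dots<d_m$ be the distinct denominators greater than $1$, and let $d$ be their least common multiple. We look for $w\in S_{K+9}$ with $w(t)=1/d$. If $m=0$, then $d=1$ and we take $w=1$.

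Otherwise, Proposition 2 with index $J-1$ gives forms $w_i\in S_K$ with $w_i(t)=1/d_i$. Choose integers $0\le a_i<d_i$ with $\sum a_i/d_i\equiv1/d\pmod1$. Each $a_iw_i$ lies in $S_{K+2}$. Since $m<d_m$, Lemma 6 with the unit $w_m$ puts their sum in $S_{K+9}$. Subtracting an integer gives $w$.

The number $1$ and the values of all literals are exact multiples of $w(t)$. So Lemma 6 applies with $\delta=0$ to any number of literals, and every form lies in $S_{K+16}$. ∎

For $0<\rho<1$, let $\rho^-$ be the one-variable position in which a form is positive when it is positive immediately to the left of $\rho$.

**Proof of Theorem 1.** 1. At every position $\|f[\prec]\|\le L$, so $f[\prec]\in A_{K+16}\cup B_{K+16}$ by Proposition 4. By Proposition 1, the depth of $f$ is at most $K+18$.

2. Let $\rho=p/q\in(0,1)$ be in lowest terms, and work at $\rho^-$. Put $\varphi_1=x$. Let $\varphi_{m+1}$ be $\varphi_m\oplus x$ if $\varphi_m[\rho^-]+x\prec1$, and $\varphi_m\otimes x$ otherwise. Then $\varphi_m[\rho^-]=\langle mx\rangle$. So $\varphi_q$ has $q$ occurrences of $x$, is nondecreasing, and agrees with $qx-p+1$ immediately to the left of $\rho$. Its models therefore form the interval $[\rho,1]$.

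Conversely, let $\psi$ have these models. The form $\psi[\rho^-]$ is not constant, and it equals $1$ at $\rho$. Hence its slope is a nonzero multiple of $q$.

By enlarging $C$, we may assume $L\ge M_0$. Take the largest $i$ with $M_i\le L$, and put $\rho=\rho_i$. By Proposition 3, $\psi$ has level at least $3i+3$. On the other hand, $\ln L<\ln M_{i+1}\le C_1\lambda^{3i+3}$, so $3i+3\ge\tau(L)-O(1)$.

3. Let $\varphi$ be a formula, and let $s$ be a point of the grid $\{0,\frac1L,\dots,1\}^n$. Choose a position with base point $s$. The second assertion of Proposition 4 gives a formula $\psi_s$ of level at most $K+16$ with $f_{\psi_s}(s)=f_\varphi(s)$. The McNaughton function
$$\min_i\max\{0,\,1-|Lx_i-Ls_i|\}$$
has norm at most $L$. It equals $1$ at $s$ and $0$ at every other grid point. By point 1 it is represented by a formula $\chi_s$ of level at most $K+18$. Then $\bigvee_s(\psi_s\otimes\chi_s)$ has level at most $K+19$, and it agrees with $\varphi$ on the grid.

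For the lower bound, we may assume $L\ge6M_0^2$. Take the largest $i$ with $6M_i^2\le L$. The interval $I_i$ contains two consecutive grid points $p/L$ and $(p+1)/L$. The McNaughton function $\min\{1,\max\{0,Lx-p\}\}$ takes the values $0$ and $1$ there. By Proposition 3, no formula of level at most $3i+2$ can do so, because its slopes on $I_i$ are less than $M_i<L$ in absolute value. Finally, $\ln L<\ln6+2C_1\lambda^{3i+3}$. ∎

**Corollary 1.** *In the infinite-valued logic, for every $k\ge1$, some one-variable formula in $\mathcal N_k$ is equivalent to no formula in $\mathcal P_k$.*

*Proof.* Otherwise, by negation, the two classes would represent the same one-variable functions. This family would be closed under all the connectives, contrary to point 2 of Theorem 1. ∎

The constraints of [5] come from first-order sentences, grounded on a finite sample by replacing $\forall$ with $\wedge$ and $\exists$ with $\vee$. These two connectives only select among existing linear pieces, so grounding does not increase the bound on the norm. Point 1 of Theorem 1 gives the following consequence.

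**Corollary 2.** *On every nonempty finite domain, the grounding of a first-order sentence with $L\ge3$ occurrences of atoms is equivalent to a propositional formula of level at most $\tau(L)+C$.*

*Remark 1.* Read the product of the substructural hierarchy [3, 7] as $\otimes$. An induction places its $k$-th classes inside our $\mathcal N_k$ and $\mathcal P_k$, so the lower bounds apply to it as well. They do not conflict with the collapse in [7], which uses auxiliary variables. If such variables are allowed and then projected away, every hard constraint has an $\mathcal N_2$ description, obtained by naming its subformulas.

## 5 Threshold Constraints

Proposition 1 determines the depth of a function up to two layers. For the constraint $x\ge\rho$ we can give the exact answer.

### 5.1 The Rank of a Threshold

**Definition 3.** *Let $\rho\in(0,1)$ be rational. Put $\alpha_0=0$, $\beta_0=1$ and, as long as $\beta_k>\rho$,*
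$$\alpha_{k+1}=\max\Big\{\frac ab<\rho:\ b\beta_k-a\le1\Big\},\qquad\beta_{k+1}=\min\Big\{\frac ab\ge\rho:\ a-b\alpha_k\le1\Big\},$$
*where $a$ and $b\ge1$ are integers. The* rank *of $\rho$ is the first $k$ with $\beta_k=\rho$.*

The two sets contain $0$ and $1$ respectively. They are finite, since their members satisfy $b(\beta_k-\rho)<1$ and $b(\rho-\alpha_k)\le1$ respectively.

**Theorem 2.** *Every rational $\rho\in(0,1)$ has finite rank. This rank is the least level of a formula whose set of models is $[\rho,1]$.*

*Proof.* We work at the position $\rho^-$. As long as the recursion runs, $\alpha_k$ is the largest root of an increasing form in $B_k$, and $\beta_k$ is the smallest root of a decreasing one. This is clear for $k=0$. If it holds for $k$, then $\operatorname{cone}(B_k)$ consists of the affine functions that are nonnegative on $[\alpha_k,\beta_k]$. By Lemma 2, $B_{k+1}$ consists of the forms $g\succeq0$ that are at most $1$ on this interval. This gives exactly the recursion of Definition 3. So the rank is the least $k$ for which $B_k$ contains a nonzero form vanishing at $\rho$.

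Let $\psi$ have level $k$ and set of models $[\rho,1]$. Such a formula exists, by the proof of Theorem 1. The form $g=1-\psi[\rho^-]$ is nonzero and vanishes at $\rho$. If $\psi\in\mathcal N_k$, then $g\in B_k$. Otherwise $k\ge1$ and $g\in A_k$, so $g$ is a sum of members of $B_{k-1}$, all of which vanish at $\rho$. In both cases the rank is at most $k$.

For the converse, we claim that each $g\in B_k$ is the value of a formula in $\mathcal P_k$ that is monotone in the same direction as $g$. This is clear for constant $g$ and for $k=0$. Let $g\in B_{k+1}$ be nonconstant, and write $1-g=\sum u_i$ with $u_i\in B_k$. Among the terms whose slope has the same sign as that of $1-g$, choose one, say $u$, whose root is closest to $\rho$.

Every $u_i$ is nonnegative at this root. Hence $1-g$ lies in the cone spanned by $u$ and $1$. By Lemma 2, it is a sum of members of $B_k$ that are constant or have the direction of $u$. The strong disjunction of their monotone formulas has value $1-g$, and its negation proves the claim.

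Now let $k$ be the rank, and let $g\in B_k$ be a nonzero form vanishing at $\rho$. Since $g\succ0$, it is decreasing. By the claim, some nondecreasing formula in $\mathcal N_k$ agrees with $1-g$ immediately to the left of $\rho$. Its set of models is $[\rho,1]$. ∎

### 5.2 A Small Example

The thresholds of rank $1$ are the numbers $1/b$ with $b\ge2$, expressed by $x\oplus\dots\oplus x$. Thus the convex condition $x\ge\frac23$ already lies outside the concave fragment. It has rank $2$, and is expressed by $\eta=(x\otimes x)\oplus x$.

For $\rho=\frac7{11}$ the recursion runs as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\alpha_k$ | $0$ | $1/2$ | $1/2$ | $19/30$ | $19/30$ |
| $\beta_k$ | $1$ | $1$ | $2/3$ | $2/3$ | $7/11$ |

So four layers are necessary. They are attained by
$$(\eta\otimes\eta\otimes x\otimes x)\oplus\eta,$$
which is nondecreasing and equals $11x-6$ immediately to the left of $\frac7{11}$. The same recursion gives rank $3$ for $\frac25$ and rank $5$ for $\frac{13}{35}$.

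## 6 Conclusions

In this paper we studied the hierarchy whose first level consists of the concave and convex Łukasiewicz fragments. It is strict already in one variable. In the worst case, $\log_\lambda\ln L+O(1)$ layers are necessary and sufficient, both for formulas with $L$ occurrences of variables and for the whole $(L+1)$-valued logic.

The upper bound uses compactness and does not control the length of the resulting formula. We leave open whether it can be attained with a polynomial increase in length. We also leave open whether the exact depth of an arbitrary McNaughton function is computable.
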